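# EQUIVALENCE AND INFERENCE OF UNAMBIGUOUS GRAMMARS WITH VISIBLE NONTERMINALS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** An inference procedure that has to halt must know when the samples have settled the answer. In other words, it must know how long two inequivalent grammars can go on producing the same samples.

Horváth, Kinber, Salomaa and Yu [12] studied two kinds of samples. The first are derivations, in which the nonterminals are displayed. They proved that equivalence is undecidable for context-free grammars inferred from the same derivations. The grammars in their last construction are ambiguous, and they left open whether this can be avoided. The second are the finite sets $F_i(G)$ of words having a derivation tree of height $i$. Here they solved some cases with one nonterminal and one nonterminating production, and suggested a stopping rule for the general case.

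Both questions lead to the equivalence problem for unambiguous grammars, a long-standing open problem [1, 14]. It is known to be decidable for deterministic grammars [19] and for linear grammars with a centre marker [11]. Displaying the nonterminals does not help by itself: equality of the sets of sentential forms is undecidable, even for linear grammars [3, 17, 18].

We show that unambiguity and visible nonterminals together are enough. Throughout, grammars are context-free and reduced, and every nonterminal derives a nonempty terminal word. Unambiguity is a promise and is not tested.

- It is decidable in deterministic polynomial time whether two unambiguous grammars have the same sentential forms. If they do not, a form of polynomial length separates them.
- Call a grammar *marked* if every nonterminal $A$ has a terminal that occurs exactly once in the productions, namely in a production for $A$. Equivalence of unambiguous marked grammars is decidable in polynomial space. The two grammars may use different marks.
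- Given a bound on the number of nonterminals, a $\lambda$-free unambiguous marked grammar can be inferred, up to equivalence, from finitely many sets $F_i$. Marks are unnecessary if the sets include sentential forms.

All three statements fail for ambiguous grammars. We do not settle the equivalence of arbitrary unambiguous grammars.

The proofs rest on one theorem about power series. The series of each grammar becomes rational after a change of variables, but the two grammars need different changes. We compare them through a matrix of finite rank over a skew field. Such rank arguments go back to Schützenberger (see [2]), and Harju and Karhumäki [11] used them over skew fields to compare multitape automata.

Section 2 fixes the notation. Sections 3 and 4 prepare the theorem on series, which is proved in Section 5. Sections 6 and 7 apply it to sentential forms and to terminal languages. Section 8 returns to inference.

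**2. Definitions.** The empty word is $\lambda$. The *size* of a grammar is the number of its letters plus the total length of its productions. A grammar is *proper* if it is $\lambda$-free and has no derivation $A\Rightarrow^+A$. The leaves of a derivation tree may carry nonterminals. The tree is *complete* if they do not.

Let $K$ be a field of characteristic zero, $\Sigma$ an alphabet of $n\ge1$ letters, and $R=K\langle\langle\Sigma\rangle\rangle$ the ring of power series in noncommuting variables. The coefficient of a word $u$ in $h$ is $(h,u)$. The *order* $\operatorname{ord}h$ is the least length of a word with nonzero coefficient. A series or square matrix is invertible if its constant term is.

The left quotient is $\partial_uh=\sum_v(h,uv)v$. We extend this notation linearly to polynomials in place of $u$. Thus $\partial_{uv}=\partial_v\partial_u$ and, for a letter $b$,
$$\partial_b(gh)=(\partial_bg)h+(g,\lambda)\,\partial_bh .$$

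A $K$-subspace of $R$ is *stable* if it contains $1$ and is closed under all $\partial_b$. Suppose the entries of a finite column $y$ span a stable space. Then $\partial_by=\mu_by$ for scalar matrices $\mu_b$, and
$$y=\Big(1-\sum_b b\,\mu_b\Big)^{-1}\gamma, \tag{1}$$
where $\gamma$ is the column of constant terms. In algorithms a stable space is given by the $\mu_b$ and $\gamma$.

A *substitution* $\varphi$ replaces each letter $a$ by a series $\varphi(a)$ without constant term. It is invertible if and only if its linear part, the matrix of the numbers $(\varphi(a),b)$, is nonsingular. In that case it preserves orders.

A *chart of size $s$* for a series $f$ consists of an invertible substitution $\varphi$ and a stable space of dimension at most $s$ containing $\varphi(f)$ and all $\varphi(a)$. Since $1$ and the $\varphi(a)$ are linearly independent, $s\geq n+1$.

For example, the sentential forms of $S\to aSS\mid b$ have a series $f$ satisfying $f=S+b+aff$. The substitution $\varphi(S)=S-b-aSS$, with $a$ and $b$ fixed, gives $\varphi(f)=S$ and hence a chart.

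**3. A matrix of quotients.** Fix a series $f$ with a chart $(\varphi,Y)$ of size $s$. For a word $\pi$, a letter $a$ and any series $h$, put
$$\varphi^*\pi=\sum_u(\varphi(u),\pi)\,u,\qquad h[\pi,a]=\partial_{(\varphi^*\pi)a}\,h .$$
Only words $u$ with $|u|\le|\pi|$ contribute, so
$$\operatorname{ord}h[\pi,a]\ \ge\ \operatorname{ord}h-|\pi|-1. \tag{2}$$
The following chain rule holds for every letter $b$:
$$\partial_{\pi b}\,\varphi(h)=\sum_{\pi=\pi_1\pi_2}\ \sum_a\ \partial_{\pi_2b}\varphi(a)\cdot\varphi\big(h[\pi_1,a]\big). \tag{3}$$
It suffices to check it when $h$ is a word. Write $h=uav$, where the image of $a$ supplies the displayed letter $b$. Then the image of $u$ supplies exactly some prefix $\pi_1$ of $\pi$, and the image of $a$ begins with $\pi_2b$. Summing over these choices gives (3).

Let $H_h$ be the infinite matrix with rows $(\rho,a)\in\Sigma^*\times\Sigma$, columns $\pi\in\Sigma^*$, and entries $h[\pi\rho,a]$. It has the *shift property*: the entry in row $(b\rho,a)$ and column $\pi$ equals the entry in row $(\rho,a)$ and column $\pi b$.

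**Lemma 1.** *The matrix $H_f$ is a product $BC$ over $R$ in which $B$ has at most $s$ columns. There is a set $W$ of at most $s^2$ words, all shorter than $s^2$, such that every row of $H_f$ is a left $R$-linear combination of the rows in $W\times\Sigma$. For $K=\mathbb Q$ the set $W$ is computable in polynomial time.*

*Proof.* Let $(y_j)$ be a basis of $Y$. Define the column $F(\pi)$ and the matrices $M(\rho)$ and $O(\rho)$ by
$$F(\pi)_a=\varphi(f[\pi,a]),\qquad M(\rho)_{b,a}=\partial_{\rho b}\varphi(a),\qquad O(\rho)_{b,j}=\partial_{\rho b}y_j .$$
The matrix $M(\lambda)$ is invertible.

Write (3) for $f$ and the word $\pi\rho$, and separate the terms in which $\pi_1$ is a proper prefix of $\pi$. The $b$-th entry of $\sum_{\rho=\rho_1\rho_2}M(\rho_2)F(\pi\rho_1)$ is then
$$\partial_{\rho b}\big(\partial_\pi\varphi(f)\big)-\sum_{\pi=\pi_1\pi_2,\ \pi_2\ne\lambda}\ \sum_a\partial_{\rho b}\big(\partial_{\pi_2}\varphi(a)\big)\cdot F(\pi_1)_a .$$
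The series in parentheses lie in $Y$. Expanding them in the basis gives
$$\sum_{\rho=\rho_1\rho_2}M(\rho_2)F(\pi\rho_1)=O(\rho)\,C(\pi)$$
for a column $C(\pi)$ over $R$ that does not depend on $\rho$. Define matrices $B(\rho)$ recursively by
$$\sum_{\rho=\rho_1\rho_2}M(\rho_2)B(\rho_1)=O(\rho). \tag{4}$$
Induction on $|\rho|$ gives $F(\pi\rho)=B(\rho)C(\pi)$. Applying $\varphi^{-1}$ proves the first assertion.

Start from $W=\{\lambda\}$. Add a word $\rho b$, with $\rho\in W$, whenever the operator $\partial_{\rho b}$ on $Y$ is outside the span of those already chosen. This ends with a prefix-closed set of at most $s^2$ words whose operators span all the $\partial_\rho$ on $Y$.

By (4), the rows of every $B(\rho)$ are left combinations of rows of the matrices $O$, and hence of the $O(\rho')$ with $\rho'\in W$. By (4) again, these are left combinations of rows of the $B(\rho')$ with $\rho'\in W$. ∎

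The entries of $H_h$ are defined through $\varphi$. Nevertheless, they become rational in any chart for $h$.

**Lemma 2.** *Let $(\chi,Y')$ be a chart of size $s$ for $h$. Then $\chi(h[\pi,a])$ lies in a stable space of dimension at most $s^2(|\pi|+1)$. For $K=\mathbb Q$, such a representation and the number $(\varphi(h),\pi)$ are computable from $\pi$ and the two charts in polynomial time.*

*Proof.* Put $\theta=\varphi\chi^{-1}$, so that $(\varphi(u),\pi)=\sum_\rho(\chi(u),\rho)(\theta(\rho),\pi)$. Write (3) for $\chi$ and a word $\rho$, multiply by $(\theta(\rho),\pi)$, and sum over $\rho$. Since $\theta$ is multiplicative,
$$\partial_{(\theta^*\pi)b}\,\chi(h)=\sum_{\pi=\pi_1\pi_2}\ \sum_a\ \partial_{(\theta^*\pi_2)b}\chi(a)\cdot\chi\big(h[\pi_1,a]\big).$$
These equations, taken for all prefixes of $\pi$, form a system $U=TZ$. Its $p=n(|\pi|+1)$ unknowns are the series $\chi(h[\pi_1,a])$, and the entries of $T$ and $U$ lie in $Y'$.

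The constant term $T_0$ of $T$ is block triangular, with the linear part of $\chi$ on the diagonal. Hence
$$\partial_bZ=T_0^{-1}\big(\partial_bU-(\partial_bT)Z\big).$$
It follows that $Y'+\sum_iY'Z_i$ is stable. It is spanned by at most $s(p+1)\le s^2(|\pi|+1)$ series, on which the last formula gives the action of $\partial_b$.

For the algorithm we need the operators $\partial_{\theta^*\omega}$ on $Y'$ for all factors $\omega$ of $\pi$. Let $N_b$ be the transition matrices of the path automaton spelling $\pi$, and put $\Theta_b=\theta(b)(N)$. The entries of $\Theta_b$ above the diagonal are the numbers $(\theta(b),\omega)$. The equations $\chi(a)(\Theta)=\varphi(a)(N)$ determine them one diagonal at a time, by inverting the linear part of $\chi$.

These numbers have polynomial length. Indeed, the tree expansion of an inverse substitution writes each as a signed sum of $s^{O(|\pi|)}$ products of $O(|\pi|)$ factors. The factors come from the charts and from the inverse linear part.

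The required operators are the blocks of $(1-\sum_b\Theta_b\otimes\mu_b)^{-1}$, where the $\mu_b$ describe $Y'$. Finally, $(\varphi(h),\pi)$ is the constant term of $\partial_{\theta^*\pi}\chi(h)$. ∎

**4. Orders of determinants.** Let $X_a$, $a\in\Sigma$, be $k\times k$ matrices whose entries are distinct commuting indeterminates. By Amitsur's theorem [16, Section 3.2], they lie in a division algebra $D$ of matrices over the field of rational functions in these indeterminates.

Let $E=D((t))$, with $t$ central, and let $v$ be the $t$-adic valuation of this skew field. For a matrix, $v$ is the minimum over its entries. A matrix is *integral* if $v\ge0$.

Map $R$ to $D[[t]]$ by $a\mapsto tX_a$, keeping the same notation for images. Always $v(h)\ge\operatorname{ord}h$. Equality holds if $k>\operatorname{ord}h$, as one sees by specializing the $X_a$ to a path automaton.

For a square matrix $A$ over $E$, let $k\,\delta(A)$ be the order in $t$ of the ordinary determinant of $A$, viewed as a block matrix. Then $\delta(AB)=\delta(A)+\delta(B)$, and $\delta=v$ on $1\times1$ matrices. Also, $\delta(A)<\infty$ exactly when $A$ is invertible over $E$.

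We use two published facts about a matrix whose entries are affine linear forms in the letters. For all large $k$, its rank over $D$ equals its noncommutative rank [7]. For rational coefficients, this rank is computable in deterministic polynomial time [9, 13]. The reduction of valuations to ranks in (iii) below is the matrix expansion method; compare [15].

**Lemma 3.** *Let $A$ and $A'$ be $r\times r$ matrices over $R$.*

*(i) The number $\delta(A)$ is a nonnegative integer or $\infty$. If $v(A-A')>\delta(A)$, then $\delta(A')=\delta(A)$.*

*(ii) For every invertible substitution $\chi$, we have $\delta(\chi(A))=\delta(A)$.*

*(iii) If each entry of $A$ lies in a stable space of dimension at most $q$, then $\delta(A)\le r^2q$ or $\delta(A)=\infty$. The value is the same for all large $k$. For $K=\mathbb Q$ it is computable in polynomial time.*

*Proof.* (i) Row and column operations over $D[[t]]$ turn $A$ into a diagonal matrix with entries $t^{e_i}$, where $t^\infty=0$. Thus $\delta(A)=\sum e_i$. If this is finite, then $v(A^{-1})\ge-\delta(A)$. Under the hypothesis, $A^{-1}A'$ is therefore congruent to the identity modulo $t$.

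(ii) The number $k\delta(A)$ is the least total degree of a term in the commutative power series $\det A(X)$. The change of variables $X_a\mapsto\chi(a)(X)$ has an invertible linear part, so it preserves this degree.

(iii) By (1), we can write $A=\alpha(1-\sum b\mu_b)^{-1}\gamma$ with scalar matrices, where the $\mu_b$ have size $N\le r^2q$. Put
$$\Lambda=\begin{pmatrix}1-\sum b\mu_b&\gamma\\ \alpha&0\end{pmatrix}.$$
Taking the Schur complement gives $\delta(A)=\delta(\Lambda)$. The determinant of $\Lambda$ is a polynomial in $t$ of degree at most $Nk$. This proves the bound.

Multiplication by $\Lambda$ modulo $t^{N+1}$ is described over $D$ by a block bidiagonal matrix of affine linear forms. Its corank is $\sum\min(e_i,N+1)$, where the $e_i$ are now the exponents of $\Lambda$. This corank equals $\delta(A)$ if $\delta(A)$ is finite, and exceeds $N$ otherwise. The two facts quoted above complete the proof. ∎

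**5. Basic decidability.** Let $f$ and $g$ have charts of size $s$, and let $\varphi$ be the substitution in the chart for $f$. We construct a short list of tests for $f=g$. The submatrix of $H_h$ on rows $I$ and columns $J$ is written $H_h[I,J]$.

Put $m=5s^6$. Call a square submatrix of $H_f$ or $H_g$ *small* if it has at most $s+1$ rows and all its entries $h[\omega,a]$ have $|\omega|<m$. Repeated rows or columns are allowed. By Lemmas 2 and 3, every small submatrix $A$ satisfies
$$\delta(A)\le(s+1)^2s^2m\quad\text{or}\quad\delta(A)=\infty. \tag{5}$$

Fix $k$ so large that all these values are the ones computed in Lemma 3(iii). Let $k$ also exceed the order of every nonzero series $(f-g)[\omega,a]$ with $|\omega|<m$. The algorithm will not need to know $k$.

For a set $I$ of rows and a set $J$ of columns, define
$$I^+=\{(\lambda,a):a\in\Sigma\}\cup\{(b\rho,a):b\in\Sigma,\ (\rho,a)\in I\},\qquad J^+=\{\lambda\}\cup J\cup J\Sigma .$$

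*Reaching the rank.* Start with $I=J=\emptyset$. Whenever possible, add a row from $W\times\Sigma$ and a column from $J^+$ so that $H_f[I,J]$ remains invertible over $E$. By Lemma 1, this stops after at most $s$ steps.

At the end, each column in $J^+$ is a right combination of the columns in $J$. This holds on the rows $W\times\Sigma$ by the stopping condition, and on all rows by Lemma 1. By the shift property, a right-linear map takes each column $\pi$ to the column $\pi b$. The span of the columns in $J$ is closed under these maps and contains the column $\lambda$, so it contains every column. Thus $|J|$ is the rank of $H_f$ over $E$.

Let $\ell$ be the greatest word length in $I$ plus the greatest word length in $J$, taken as zero if the sets are empty. At this stage $\ell\le s^2+s-2$. Lemmas 2 and 3 give $\delta(H_f[I,J])\le2s^6$.

*Improving the submatrix.* The next step is a valuation version of maximal-volume pivoting [10]. As long as it lowers $\delta(H_f[I,J])$, replace one column by a column from $J^+$, or one row by a row from $I^+$. There are at most $2s^6$ replacements, and each increases $\ell$ by at most one.

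Write $P_h=H_h[I,J]$. Suppose $P_h$ is invertible and its $j$-th column is replaced by column $\pi$. This multiplies $P_h$ on the right by the identity matrix with its $j$-th column replaced by $\xi=P_h^{-1}H_h[I,\pi]$. Hence $\delta$ changes by $v(\xi_j)$. The same reasoning applies to rows. When the replacements stop, therefore,
$$P_f^{-1}H_f[I,J^+]\quad\text{and}\quad L=H_f[I^+,J]\,P_f^{-1}\quad\text{are integral.} \tag{6}$$

*The tests.* Let $\Pi$ consist of $\lambda$ and all prefixes of the words $\pi\rho$ with $\pi\in J^+$ and $(\rho,a)\in I$. Put $\Pi'=\Pi\cup\Pi\Sigma$. The tests are:

(a) $(\varphi(f),\pi)=(\varphi(g),\pi)$ for all $\pi\in\Pi'$.

(b) The corresponding submatrices of $H_f$ and $H_g$ have the same $\delta$ in each of these positions:

- $[I,J]$;
- $[I,J]$ with one column replaced by a column from $J^+$;
- $[I,J]$ bordered by a row from $I^+$ and a column from $\Pi'$.

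There are polynomially many tests. The words occurring in them have length at most $2\ell+3<m$, so all the submatrices are small.

If $f=g$, all tests succeed. Suppose conversely that they succeed. By (b) and (6), the matrix $P_g$ is invertible and $P_g^{-1}H_g[I,J^+]$ is integral. The bordered matrices are singular for $f$, and hence also for $g$. So for $h=f$, for $h=g$, and for all $\pi\in\Pi'$,
$$H_h[I^+,\pi]=H_h[I^+,J]\,P_h^{-1}H_h[I,\pi]. \tag{7}$$

Put $d=f-g$, $\Delta=H_f-H_g$ and $\xi_\pi=P_g^{-1}H_g[I,\pi]$. Let
$$\nu=\min\{\operatorname{ord}d[\pi,a]:\pi\in\Pi,\ a\in\Sigma\}.$$
By the definition of $\Pi$, both $\Delta[I,J^+]$ and $\Delta[I^+,J]$ have valuation at least $\nu$. Subtracting the two equations (7) gives
$$\Delta[I^+,\pi]=L\,\Delta[I,\pi]+\big(\Delta[I^+,J]-L\,\Delta[I,J]\big)\,\xi_\pi. \tag{8}$$

We claim that $\xi_\pi$ is integral and $v(\Delta[I,\pi])\ge\nu$ for every $\pi\in\Pi'$. This holds for $\lambda$, which belongs to $J^+$. If it holds for $\pi$, then (8) gives $v(\Delta[I^+,\pi])\ge\nu$. By the shift property, $\Delta[I,\pi b]$ is part of this column. By the shift property and (7),
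$$\xi_{\pi b}=\big(P_g^{-1}H_g[I,Jb]\big)\,\xi_\pi,$$
which is integral. Since $\Pi'$ is prefix-closed, the claim follows.

The rows $(\lambda,a)$ of (8), together with the choice of $k$, now give
$$\operatorname{ord}d[\omega,a]\ge\nu\qquad(\omega\in\Pi',\ a\in\Sigma). \tag{9}$$

On the other hand, splitting off the last letter in the definition of $\varphi^*$ gives
$$\varphi^*(\pi b)=\sum_{\pi=\pi_1\pi_2}\ \sum_a(\varphi(a),\pi_2b)\,(\varphi^*\pi_1)a .$$
For $\pi\in\Pi$, this system is block triangular with invertible diagonal blocks. Hence each $d[\pi,a]$ with $\pi\in\Pi$ is a $K$-linear combination of the series
$$\partial_{\varphi^*\omega}\,d=(\varphi(d),\omega)+\sum_a a\,d[\omega,a],\qquad\omega\in\Pi\Sigma .$$
By (a) and (9), these have order at least $\nu+1$. Thus $\nu\ge\nu+1$, which means $\nu=\infty$. In particular, $\partial_ad=0$ for all $a$. Since $(d,\lambda)=0$ by (a), we conclude that $f=g$.

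Finally, suppose that $\operatorname{ord}(f-g)\ge12s^{10}$. Since $s\geq2$, this exceeds $((s+1)^2s^2+1)m$. Then (a) holds because $\varphi$ preserves orders, and (b) holds by (2), (5) and Lemma 3(i). Over $\mathbb Q$, Lemmas 1–3 carry out every step of the construction and every test in polynomial time. This proves our main tool.

**Theorem 1.** *Two series having charts of size $s$ are equal if they agree on all words shorter than $12s^{10}$. Over $\mathbb Q$, their equality is decidable from the charts in deterministic polynomial time.*

**6. Sentential forms.** Sentential forms do not determine the trees. For instance, take $S\to XY$, $X\to b$, $Y\to c$. Add either $X\to Xa$ or $Y\to aY$, the two context-free productions inferable from the step $XY\Rightarrow XaY$. The resulting grammars are unambiguous and have the same sentential forms.

Within one unambiguous grammar, however, a tree is determined by its root and yield, even if it is not complete. To see this, choose for every nonterminal $A$ a complete tree $t_A$ with nonempty yield. Given two trees with the same root and yield, attach $t_A$ at every leaf $A$. The completed trees coincide. The node belonging to a given occurrence of $A$ has subtree $t_A$ and covers a prescribed nonempty interval of the word. Two such nodes lie on one path and have subtrees of equal size, so they coincide. Hence the original trees coincide.

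Now let $G$ be unambiguous or proper. Let $\Sigma$ contain all its letters, including the nonterminals. For $X\in\Sigma$, let $f_X$ count the trees with root $X$ according to their yields. Its coefficients are finite, and its constant term $e_X$ is $0$ or $1$ and is easily computed. Let $p_X$ be the sum of the right sides of the productions for $X$, or zero if there are none. Then
$$f_X=X+p_X(f),$$
where $p_X(f)$ results from replacing each letter $Z$ by $f_Z$.

For a polynomial $p$, let $\hat p$ result from replacing each $Z$ by $Z+e_Z$. Define
$$\psi(X)=f_X-e_X,\qquad\varphi(X)=X+e_X-\hat p_X .$$
Then $\psi(\varphi(X))=f_X-p_X(f)=X$. So $\varphi(X)$ has no constant term, and $\varphi$ is the inverse of $\psi$. In particular, $\varphi(f_S)=S+e_S$ for the start symbol $S$.

The space spanned by $1$, the letters, and the polynomials $\hat\beta$ for all suffixes $\beta$ of right sides is stable. This is a chart for $f_S$ of linear size. For two grammars, take $\Sigma$ to be the union of their alphabets and apply Theorem 1.

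**Theorem 2.** *It is decidable in deterministic polynomial time whether two unambiguous grammars have the same sentential forms. If the grammars have size at most $s$ and the sets differ, they differ on a word of length $O(s^{10})$. For proper grammars, ambiguous or not, the same holds for equality of the numbers of trees of all sentential forms.*

**7. Terminal languages.** We now hide the nonterminals and keep only their marks. The usual grammar for expressions,
$$E\to E+T\mid T,\qquad T\to T*F\mid F,\qquad F\to(E)\mid x,$$
is marked by $+$, $*$ and $x$. The unambiguous grammar $S\to aSa\mid bSb\mid a\mid b\mid[S+S]$ is also marked. Its language is not deterministic, since its words over $\{a,b\}$ are the odd palindromes.

No polynomial length bound is possible here. The productions $A_i\to m_iA_{i-1}A_{i-1}$ make even the shortest word exponentially long.

**Theorem 3.** *Equivalence of unambiguous marked grammars is decidable in polynomial space. Inequivalent ones of size at most $s$ differ on a word of length at most $2^{p(s)}$, for a fixed polynomial $p$. For proper marked grammars, the same holds for equality of the numbers of trees of all terminal words.*

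*Proof.* Let $\Sigma$ be the union of the two terminal alphabets. Consider one of the grammars. Let $f_A$ count the complete trees with root $A$, and put $f_a=a$ for terminals. If $m_A$ is the mark of $A$, then
$$f_A=\alpha_A(f)\,m_A\,\beta_A(f)+\gamma_A(f), \tag{10}$$
where the words $\alpha_A,\beta_A$ and the polynomial $\gamma_A$ contain no marks. We want to solve (10) for $m_A$. To make the two outer factors invertible, we move the origin.

Let $\zeta$ be a commuting indeterminate and $K=\mathbb Q((\zeta))$. Replacing each letter $a$ by $a+\zeta$ defines a homomorphism
$$\tau:\mathbb Q\langle\langle\Sigma\rangle\rangle\to\mathbb Q[[\zeta]]\langle\langle\Sigma\rangle\rangle .$$
It is injective, as one sees by setting $\zeta=0$. The constant term $e_A$ of $\tau(f_A)$ counts trees by the lengths of their yields, so it is nonzero.

For a polynomial $p$ without marks, let $\hat p$ result from the replacements $A\mapsto m_A+e_A$ and $a\mapsto a+\zeta$. Then $\hat\alpha_A$ and $\hat\beta_A$ are invertible over $K$. Let $\psi$ and $\varphi$ fix all letters other than the marks, and put
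$$\psi(m_A)=\tau(f_A)-e_A,\qquad \varphi(m_A)=\hat\alpha_A^{-1}\,(m_A+e_A-\hat\gamma_A)\,\hat\beta_A^{-1}-\zeta .$$
Since $\psi(\hat p)=\tau(p(f))$, equation (10) gives $\psi(\varphi(m_A))=m_A$. As before, $\varphi$ is the inverse of $\psi$, and $\varphi(\tau(f_S))=m_S+e_S$.

If $y$ and $z$ lie in stable spaces $Y$ and $Z$, then $Y+Z$ and $Yz+Z$ are stable. So is $Yy^{-1}$ when $y$ is invertible. These spaces contain $y+z$, $yz$ and $y^{-1}$, respectively. The expressions defining $\varphi$ have total length $O(s)$. Hence $\tau(f_S)$ has a chart of size $O(s)$.

Let $d$ be the difference of the series of the two grammars. By Theorem 1, if $d\ne0$, then $\tau(d)$ has a nonzero coefficient on a word shorter than $N=O(s^{10})$.

We test this with triangular matrices, as in [4]. Let $Z_a$ be the $N\times N$ matrix with $\zeta$ on the diagonal, new commuting indeterminates $z_{a,1},\dots,z_{a,N-1}$ just above it, and zeros elsewhere. The sum of the first row of $d(Z)$ is
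$$\Phi=\sum_{j<N}\ \sum_{a_1,\dots,a_j}(\tau(d),a_1\cdots a_j)\,z_{a_1,1}\cdots z_{a_j,j}.$$
Thus $d=0$ if and only if $\Phi=0$.

Check the empty word separately. Convert both grammars to Chomsky normal form, shortening right sides first and keeping multiplicities as integer coefficients. This takes polynomial time and leaves $O(s)$ nonterminals.

The entries of their series evaluated at $Z$ satisfy a commutative system with $q=O(sN^2)$ unknowns. Each right side is a linear form in the indeterminates plus a quadratic form in the unknowns. The series $\Phi$ can be added as one more unknown of this kind. Such a system is proper in the sense of [1]. By [1, Theorem 2], deciding whether a component of its solution without constant terms vanishes is in $\mathrm{coRP}^{\mathrm{PP}}$, and hence in polynomial space.

For the length bound, suppose $\Phi\neq0$. Restrict the indeterminates to a line through the origin on which the lowest homogeneous part of $\Phi$ does not vanish. The system then defines a smooth branch through the origin. By Bézout's inequality, this branch lies on an irreducible curve of degree at most $2^q$. A linear form that is nonzero on the curve vanishes to order at most $2^q$. Since the entries of the $Z_a$ are linear forms,
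$$\operatorname{ord}d\le\operatorname{ord}\Phi\le2^q .\qquad∎$$

For proper grammars, decidability needs fewer marks. It suffices that every derivation $A\Rightarrow^+\alpha A\beta$ with $\alpha,\beta\ne\lambda$ rewrites some nonterminal that has a mark. Treat those nonterminals as letters. The remaining grammar is not self-embedding, so each of its recursive components is left-linear or right-linear [5]. Its series therefore have computable representations (1).

Equation (10) then holds with rational series $\alpha_A,\beta_A,\gamma_A$. They stay rational under $p\mapsto\hat p$, because all the constants added are multiples of $\zeta$. The rest of the proof goes through with a chart of computable size.

When the marks occur in productions $A\to m_A$, as in the anchored grammars of [6], no shift by $\zeta$ is needed. For unambiguous or proper grammars of this kind, the charts are defined over $\mathbb Q$, and Theorem 1 gives polynomial time.

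**8. Inference from height sets.** As in [12], the height of a tree is measured on its inner nodes, so a single production has height $0$. The set $F_i(G)$ consists of the yields of complete trees of height $i$ with root $S$. Let $\bar F_i(G)$ be the corresponding set for all trees with root $S$, with the form $S$ itself placed in $\bar F_0(G)$. Terminals and nonterminals can be told apart. The algorithm receives these sets one after another.

**Theorem 4.** *Let an unknown grammar $G$ be $\lambda$-free and unambiguous, and let a bound $n$ on its number of nonterminals be given.*

*(i) If $G$ is marked, an algorithm reads finitely many sets $F_i(G)$ and halts with an unambiguous grammar equivalent to $G$.*

*(ii) Without the assumption of marks, an algorithm reads finitely many sets $\bar F_i(G)$ and halts with an unambiguous grammar having the same sentential forms as $G$. If a bound $s$ on the size of $G$ is given, $O(s^{11})$ sets suffice.*

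*Proof.* Every nonterminal is reachable by a path of at most $n-1$ edges and has a complete tree of height at most $n-1$. Hence every production occurs in a complete tree of height at most $2n-1$ with root $S$. Since $G$ is $\lambda$-free, the first $2n$ sets reveal the terminals and bound the lengths of the right sides. In case (ii) they also reveal the nonterminals.

This leaves a finite list of proper candidates, marked in case (i). The list includes $G$, up to renaming of nonterminals in case (i). Let $N$ be the length bound of Theorem 3 or Theorem 2 for this list.

Along a path in a tree of $G$, the length of the yield never increases. It stays constant for at most $n$ inner nodes. So all terminal words, or sentential forms, of length at most $N$ appear in the first $nN$ sets.

Read these sets. Output a candidate that has exactly one tree for each listed word of length at most $N$, and none for any other word of length at most $N$. Count complete trees in case (i) and all trees in case (ii). The grammar $G$ passes this test. By Theorem 3 or Theorem 2, every candidate that passes has the same series as $G$. With a size bound $s$, we may take $n=s$ and $N=O(s^{10})$. ∎

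In case (i), knowing the terminal alphabet is enough, since its size bounds the number of nonterminals.

Unambiguity cannot be dropped. The following argument is a variant of the known constructions for sentential forms. Take two nondeterministic finite two-tape automata; their equivalence is undecidable [8]. We may assume that they have disjoint sets of states, that all states are reachable from the initial states $q_1,q_2$, and that each transition reads one letter on one tape.

Give two grammars $G_1$ and $G_2$ the following common productions:

- $S\to\$q_1\mid\$q_2$;
- $p\to aq$ for each transition of either automaton reading $a$ on the first tape;
- $p\to qa$ for each such transition on the second tape;
- $A\to m_A$ for every nonterminal $A$, with a new terminal $m_A$.

Add to $G_i$ the productions $p\to\#$ for the final states $p$ of the $i$-th automaton. The grammars have the same language exactly when the automata are equivalent. The same is true of their sentential forms. In both grammars, the height of a tree is the same function of its yield.

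Suppose an inference algorithm existed. Run it on $G_1$ with a size bound valid for both grammars. If $G_2$ supplies the same sets up to the point where it halts, the output is correct for both, and the automata are equivalent. Otherwise they are inequivalent. This would decide their equivalence, so we obtain the last result.

**Theorem 5.** *For proper marked linear grammars, equality of languages and equality of sets of sentential forms are undecidable. For this class, no algorithm infers a grammar with the same language from finitely many $F_i$, or one with the same sentential forms from finitely many $\bar F_i$, even if a bound on the size is given.*

Consequently, the stopping rule suggested at the end of [12] cannot be correct in general, and neither can any other effective rule. Theorem 4 supplies a correct rule for $\lambda$-free unambiguous grammars with visible nonterminals. Theorems 3 and 5 show that, among marked grammars, ambiguity is necessary for undecidability.

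Two questions remain open. The first is whether the marks can be removed from Theorem 3, which is the general equivalence problem for unambiguous grammars. The second arises because the grammar produced in Theorem 4 need not reproduce the heights. We do not know whether one can decide, for unambiguous $G_1$ and $G_2$, that $F_i(G_1)=F_i(G_2)$ for all $i$.
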